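\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Non-convex truncated total variation on a tree\\ in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact minimization of the truncated total variation on a tree with $n$ nodes, with non-convex piecewise-linear unary terms of constant size. Kolmogorov, Pock and Rol\'inek gave a dynamic programming algorithm whose bound is $O(n^2)$ without truncation and exponential with it. Discretization gives $O(n^2)$ in both cases. We solve the general problem deterministically in $n^{1+o(1)}$ time. The bound improves to $O(n\log^2 n)$ if the tree is a chain or if there is no truncation. The proof combines a lazy representation of messages with an almost linear bound on their number of breakpoints. We also show that $\Omega(n\log n)$ operations are necessary.
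\end{abstract}

\section{Introduction}
This paper is about minimizing the function
\begin{equation}\label{eq:main}
f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_j-x_i),
\qquad f_{ij}(z)=\min\{w_{ij}|z|,\,C_{ij}\},
\end{equation}
over $x\in\mathbb R^n$. Here $(V,E)$ is a tree on $n$ nodes, $w_{ij}\ge0$ and $C_{ij}\in[0,+\infty]$. Our setting is the non-convex case of Kolmogorov, Pock and Rol\'inek~\cite{KPR}:
\begin{itemize}
\item {\em Each $f_i$ is continuous and piecewise-linear, with no convexity assumed, and $f$ has a minimizer.}
\item {\em Arithmetic operations and comparisons of real numbers take unit time.}
\end{itemize}
Let $N\ge n$ be the total number of linear pieces of the unary terms. In~\cite{KPR} each term has $O(1)$ pieces, so that $N=O(n)$. We do not need this restriction. Logarithms are binary, and we assume $N\ge4$.

\paragraph{Running time}
Our main result is the following.
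\begin{theorem}\label{th:main}
A minimizer of~\eqref{eq:main} can be computed deterministically in time
\[
N\cdot2^{O(\sqrt{\log N\log\log N})}=N^{1+o(1)}.
\]
If the tree is a chain, or if all $C_{ij}$ are infinite, then $O(N\log^2N)$ time and $O(N\log N)$ space suffice.
\end{theorem}

\paragraph{Size of messages}
A single truncation can roughly double the number of breakpoints of a dynamic programming message. For this reason only an exponential bound is proved in~\cite{KPR}, although the messages remained small in the experiments reported there. We show that they are always small.
\begin{theorem}\label{th:size}
Every message for problem~\eqref{eq:main} has at most $N\cdot2^{O(\sqrt{\log N\log\log N})}$ linear pieces. On a chain the bound is $O(N\log N)$.
\end{theorem}

\subsection{Related work}
\paragraph{Non-convex case}
For $N=O(n)$ the algorithm of~\cite{KPR} takes $O(n^2)$ time and space when all $C_{ij}$ are infinite. There is also a simple quadratic method that allows truncation. One restricts the variables to the breakpoints of the unary terms (Proposition~\ref{prop:grid} below) and applies discrete distance transforms~\cite{FH}, which takes $O(nN)$ time after sorting. Storath, Weinmann and Unser~\cite{SWU} use this approach for $L^1$-TV with real or circular data. We know of no earlier subquadratic bound for~\eqref{eq:main}, even on a chain. The table compares the bounds for $N=O(n)$.
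\begin{center}
\begin{tabular}{l|ccc}
 & \cite{KPR} & discretization & Theorem~\ref{th:main}\\ \hline
truncated TV, tree & $2^{O(n)}$ & $O(n^2)$ & $n^{1+o(1)}$\\
truncated TV, chain & $2^{O(n)}$ & $O(n^2)$ & $O(n\log^2n)$\\
TV, tree & $O(n^2)$ & $O(n^2)$ & $O(n\log^2n)$
\end{tabular}
\end{center}
Later work on trees treats other classes of objectives, such as piecewise-quadratic terms~\cite{KAP} and box-constrained quadratic programs~\cite{DK}.

\paragraph{Convex case}
For convex piecewise-linear terms, \cite{KPR} obtains $O(n\log n)$ on trees and $O(n\log\log n)$ on chains. We do not improve these bounds. Sec.~\ref{sec:lower} shows that the second one cannot hold without convexity.

\paragraph{Data structures}
The closest technique is due to Boneh, Golan, Mozes and Weimann~\cite{BGMW}, who study dynamic time warping. They maintain an array under range additions of linear functions and one-sided min-convolutions with linear functions, in amortized polylogarithmic time. Although their paper is not about total variation, this already yields a near-linear forward pass for {\em untruncated} TV on a chain with integer breakpoints. Their analysis, like ours, singles out the breakpoints where the slope increases. Their set of operations does not include truncation.

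Our data structure is different and has three known ingredients. Lines are routed down a tree by comparing them at a split point, as in the Li Chao tree~\cite{Li}; combining that tree with lazy additions is programming contest folklore. Convex hulls are merged by the simultaneous descent of Overmars and van Leeuwen~\cite{OvL}; see also~\cite{ShenBao} for hull queries under range additions. Trees are split into heavy paths~\cite{ST}. What we add is a way of delaying convolutions and truncations together, a backward pass for this representation, and Theorem~\ref{th:size}.

\subsection{Applications}
The stereo method of~\cite{KPR} solves one instance of~\eqref{eq:main} per image row and column in every iteration. By Theorem~\ref{th:main}, an iteration can be carried out in near-linear worst-case time, even when each pixel has its own breakpoints. Our size bounds also apply to the original algorithm of~\cite{KPR}, which processes all breakpoints of all messages. For $N=O(n)$ they show that it takes $n^{2+o(1)}$ time on trees and $O(n^2\log n)$ time on chains.

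\section{Preliminaries}
A {\em PL function} is a continuous function $h$ with finitely many maximal linear pieces, and $|h|$ denotes their number. A {\em convex kink} of $h$ is an interior point of its domain where the slope strictly increases. The number of convex kinks is $\kappa(h)$. A {\em line} is an affine function. Observe that the leftmost minimizer of $h(x)-sx$ on a compact interval is an endpoint of the interval or a convex kink of $h$.

The following fact is standard; compare~\cite{SWU}.
\begin{proposition}\label{prop:grid}
Suppose that all pairwise terms are concave on $(-\infty,0]$ and on $[0,+\infty)$. Let $\Lambda$ be a non-empty finite set containing all breakpoints of the unary terms. If $f$ has a minimizer, then it has one in $\Lambda^n$.
\end{proposition}
\begin{proof}
Take a minimizer with the fewest distinct values outside $\Lambda$, and suppose that $z$ is such a value. Move all variables equal to $z$ together. Until they meet a point of $\Lambda$ or the value of another variable, $f$ is a concave function of their position. This function has a minimum at the interior point $z$, so it is constant. Moving to a meeting point reduces the number of values outside $\Lambda$, a contradiction.
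\end{proof}
We therefore restrict all variables to an interval $[L,R]$, $L<R$, whose interior contains all breakpoints of the unary terms.

\paragraph{Min-convolution}
For a function $h$ on $I=[l,r]$ let $(h\otimes g)(z)=\min_{x\in I}[h(x)+g(z-x)]$ for $z\in I$. The minimum is always over the domain of $h$. For real $a,b$ put
\[
d_{a,b}(z)=\begin{cases}az&\text{if }z\le0\\ bz&\text{if }z\ge0\end{cases}
\qquad\text{and}\qquad K_{a,b}h=h\otimes d_{a,b}.
\]
We allow $a>b$, and we let $K_{-\infty,+\infty}$ be the identity. If $\ell$ is a line of slope $\sigma$, then
\begin{equation}\label{eq:tilt}
K_{a,b}(\ell+h)=\ell+K_{a-\sigma,b-\sigma}h.
\end{equation}
If $h$ is concave, then $x\mapsto h(x)+d_{a,b}(z-x)$ is concave on $[l,z]$ and on $[z,r]$, and so
\begin{equation}\label{eq:concave}
K_{a,b}h(z)=\min\{h(z),\ h(l)+b(z-l),\ h(r)+a(z-r)\}.
\end{equation}
For a finite list $G$ of lines, $\min G$ denotes their pointwise minimum, which is $+\infty$ if $G$ is empty.

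\begin{lemma}\label{lem:basic}
Let $h$ be a PL function on $[l,r]$, and let $F=\min\{K_{a,b}h,\min G\}$.
\begin{itemize}
\item[(a)] $F$ is a PL function and $F\le h$. Every convex kink $z$ of $F$ is a convex kink of $h$ and satisfies $F(z)=h(z)$.
\item[(b)] $|K_{-w,w}h|\le|h|$ for $w\ge0$, and $|\min\{h,c\}|\le|h|+\kappa(h)+1$ for $c\in\mathbb R$.
\item[(c)] For real $a',b'$, let $G'$ consist of $G$ and the lines $F(l)+b'(z-l)$ and $F(r)+a'(z-r)$. Then
\[
K_{a',b'}F=\min\{K_{\max(a,a'),\,\min(b,b')}\,h,\ \min G'\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Consider first the running minimum $p(z)=\min_{x\le z}g(x)$ of a PL function $g$. Each strictly decreasing piece of $p$ is a final part of a strictly decreasing piece of $g$. Each constant piece of $p$ starts at the left endpoint of a non-decreasing piece of $g$. Thus $p$ is PL and $|p|\le|g|$. Subtracting a line and reflecting, we get the same conclusion for the operators
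\[
h\mapsto\min_{x\le z}[h(x)+b(z-x)]\qquad\text{and}\qquad h\mapsto\min_{x\ge z}[h(x)+a(z-x)].
\]
Their minimum is $K_{a,b}$, so $F$ is PL. For $(a,b)=(-w,w)$ their composition is $K_{-w,w}$, which gives the first claim of (b).

For the second claim of (b), split $[l,r]$ into $\kappa(h)+1$ intervals on which $h$ is concave. The set $\{h>c\}$ meets each of them in an interval. The set $\{h\le c\}$ meets each piece of $h$ in an interval. These intervals cover $[l,r]$, and $\min\{h,c\}$ is linear on each.

We finish (a). Taking $x=z$ in the convolution shows $F\le h$. If $F(z)<h(z)$, then the value $F(z)$ is attained by a line of $G$ or by a function $h(x)+d_{a,b}(\cdot-x)$ with $x\ne z$. This function is linear near $z$ and bounds $F$ from above, so $z$ is not a convex kink of $F$. Hence $F(z)=h(z)$ at a convex kink. Since $F\le h$, the one-sided slopes then satisfy $h'(z^-)\le F'(z^-)<F'(z^+)\le h'(z^+)$.

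For (c), first let $a,b$ be finite. The function $y\mapsto d_{a,b}(y-x)+d_{a',b'}(z-y)$ attains its minimum over $[l,r]$ at one of $x,z,l,r$. Also $\min\{d_{a,b},d_{a',b'}\}=d_{\max(a,a'),\min(b,b')}$. Adding $h(x)$ and minimizing over $x$ proves (c) for empty $G$. If $K_{a,b}$ is the identity and $G$ is empty, the claim holds because both new lines lie above $K_{a',b'}h$. The general case follows because $K_{a',b'}$ commutes with pointwise minima and~\eqref{eq:concave} applies to each line of $G$.
\end{proof}

\paragraph{Dynamic programming}
Orient the edges toward a root; a chain is rooted at one of its ends. Attach the root to a dummy parent by an edge with $w=C=0$. As in~\cite{KPR}, the messages are
\[
\widehat M_i=f_i+\sum_{(k,i)\in E}M_{ki},\qquad
M_{ij}=\widehat M_i\otimes f_{ij}=\min\{K_{-w_{ij},w_{ij}}\widehat M_i,\ C_{ij}+\min\widehat M_i\}.
\]
A minimizer of $f$ is obtained by giving the dummy node any value and then choosing, from the root downward, $x_i\in\argmin_x[\widehat M_i(x)+f_{ij}(x_j-x)]$.

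Let $V_i$ be the node set of the subtree rooted at $i$, and let $N_i=\sum_{p\in V_i}|f_p|$. By Lemma~\ref{lem:basic}(a) and induction, every convex kink of $\widehat M_i$ or $M_{ij}$ is a breakpoint of some $f_p$ with $p\in V_i$. Lemma~\ref{lem:basic}(b) then gives $|M_{ij}|\le|f_i|+\sum_k|M_{ki}|+N_i$, where the last term is not needed if $C_{ij}=+\infty$. Consequently
\begin{equation}\label{eq:crude}
\kappa(M_{ij})<N_i,\qquad |M_{ij}|\le2N_i^2,\qquad\text{and}\quad |M_{ij}|\le N_i\ \text{ if there is no truncation.}
\end{equation}

\section{Reduction to paths}
A {\em path instance} consists of PL functions $h_0,u_1,\dots,u_T$ on $[L,R]$, $T\ge1$, and terms $\varphi_t(z)=\min\{w_t|z|,C_t\}$. It defines
\[
\widehat h_t=h_{t-1}+u_t,\qquad h_t=\widehat h_t\otimes\varphi_t\qquad(t=1,\dots,T).
\]
We measure it by
\[
Q=\kappa(h_0)+\sum_t|u_t|,\qquad W=Q+\sum_t|u_t|\log\frac{Q}{|u_t|}.
\]
Since $q+q\log(Q/q)\ge\log2Q$ for integers $1\le q\le Q$, we have $T\log2Q\le W\le Q\log2Q$. Both theorems follow from the next two lemmas, which are proved in Sec.~\ref{sec:path}.

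\begin{lemma}\label{lem:size}
Every path instance satisfies $|h_T|\le|h_0|+O(W)$.
\end{lemma}

\begin{lemma}\label{lem:alg}
If $h_0=0$, then the pieces of $h_T$ can be listed in $O(W\log2Q)$ time and $O(W)$ space. Afterwards, for one given value $x_{T+1}\in[L,R]$, we can compute within the same bounds $x_T,\dots,x_1$ with $x_t\in\argmin_x[\widehat h_t(x)+\varphi_t(x_{t+1}-x)]$.
\end{lemma}

Two features of Lemma~\ref{lem:size} matter below: the coefficient of $|h_0|$ is exactly one, and $W$ depends on $h_0$ only through its convex kinks.

\subsection{Proof of Theorem~\ref{th:size}}
For a chain, apply Lemma~\ref{lem:size} with $h_0=0$ and $u_t=f_t$.

For a tree and real $k\ge1$, let $\rho(k)$ be the least number $\rho\ge1$ such that $|M_{ij}|\le\rho N_i$ for all edges with $N_i\le k$. By~\eqref{eq:crude}, $\rho(k)\le2k$. Fix $\tau\ge2$. We claim that for an absolute constant $c\ge2$,
\begin{equation}\label{eq:rec}
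\rho(k)\le c\,(\tau+\rho(k/\tau))\log N\qquad\text{for }\tau\le k\le N.
\end{equation}

Take an edge $(i,j)$ with $N_i\le k$. Call a node $p\in V_i$ {\em big} if $N_p>N_i/\tau$, and {\em small} otherwise. The big nodes form a tree rooted at $i$. It has fewer than $\tau$ leaves, because the sets $V_p$ of its leaves are disjoint. In this tree, cut all edges that enter a node with at least two big children. We are left with fewer than $2\tau$ paths.

Each such path $\pi$ gives a path instance. The function $h_0$ is the sum of the messages from the big children of its lowest node, or zero if there are none. The function $u_t$ is the unary term of its $t$-th node from below, plus the messages from the small children of that node. The term $\varphi_t$ belongs to the parent edge of that node. Then $h_T$ is the message leaving $\pi$.

Write $U_\pi=\sum_t|u_t|$. The subtrees of the small children of big nodes are disjoint, so
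\[
\sum_\pi U_\pi\le\rho(k/\tau)N_i\le2N^2 .
\]
Also $\kappa(h_0)\le N_i$ by~\eqref{eq:crude}. By Lemma~\ref{lem:size}, the size of the message leaving $\pi$ exceeds the total size of the messages entering it from other paths by at most $O((N_i+U_\pi)\log N)$. Summing over the paths, the intermediate messages cancel, and we get
\[
|M_{ij}|=O\bigl((\tau N_i+\rho(k/\tau)N_i)\log N\bigr).
\]
This proves~\eqref{eq:rec}.

It follows that $\tau+\rho(k)\le(2c\log N)(\tau+\rho(k/\tau))$. Start from $k=N$ and apply this $\lfloor\log N/\log\tau\rfloor$ times. The last argument lies in $[1,\tau)$, where $\rho\le2\tau$. Choosing $\log\tau=\sqrt{\log N\log\log N}$ gives
\begin{equation}\label{eq:rho}
\rho(N)\le3\tau\,(2c\log N)^{\log N/\log\tau}=2^{O(\sqrt{\log N\log\log N})},
\end{equation}
as required. \qed

\subsection{Proof of Theorem~\ref{th:main}}
For each non-leaf node $j\in V$ choose a child $i$ with the largest $N_i$, and call $(i,j)$ {\em heavy}. The other edges of $E$ are {\em light}. A light edge $(i,j)$ has $N_j\ge2N_i$. The heavy edges partition $V$ into {\em heavy paths}, and the route from any node to the root meets at most $1+\log N$ of them.

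Let $\rho\ge1$ be the least number with $|M_{ij}|\le\rho N_i$ for all light edges. On a chain there are no light edges, so $\rho=1$. Without truncation $\rho=1$ by~\eqref{eq:crude}. In general $\rho\le2N$, and $\rho$ is bounded by~\eqref{eq:rho}. It thus suffices to achieve $O(\rho N\log^2N)$ time and $O(\rho N\log N)$ space.

We process the heavy paths from the bottom up. For a path $\pi=(i_1,\dots,i_T)$, where $i_1$ is a leaf, let $h_0=0$ and let $u_t$ be $f_{i_t}$ plus the messages on the light edges entering $i_t$. These messages are already known explicitly, and we add them by sorting their breakpoints. Lemma~\ref{lem:alg} produces the message leaving $\pi$. Once all paths are done, we visit them from the top down and use the second part of Lemma~\ref{lem:alg} to obtain a minimizer.

To bound the cost, put $N_\pi=N_{i_T}$ and $n_t=N_{i_t}-N_{i_{t-1}}$, with $N_{i_0}=0$. Then $|u_t|\le\rho n_t$ and $Q\le\rho N_\pi$, and forming $u_t$ takes $O(\rho n_t\log N)$ time. The function $q\mapsto q\log(4A/q)$ increases on $(0,A]$. Hence the parameter $W$ of the path satisfies
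\[
W_\pi\le\sum_t|u_t|\log\frac{4\rho N_\pi}{|u_t|}\le\rho\sum_tn_t\log\frac{4N_\pi}{n_t}.
\]
Charge $\log(4N_\pi/n_t)$ to each of the $n_t$ unary pieces counted by $n_t$. A given piece is charged once by each of the heavy paths $\pi_1,\dots,\pi_m$ on its route to the root. On $\pi_s$ with $s\ge2$, the relevant $n_t$ is at least $N_{\pi_{s-1}}$. The charges to the piece therefore telescope to at most $2m+\log N=O(\log N)$.

Thus $\sum_\pi W_\pi=O(\rho N\log N)$, and likewise $\sum_\pi\sum_t n_t=O(N\log N)$. Since $\log2Q=O(\log N)$ on every path, the claimed bounds follow. \qed

\section{Passing messages along a path}\label{sec:path}
One convolution or truncation may move a large share of the breakpoints, so we cannot afford to perform these operations explicitly. Lemma~\ref{lem:basic}(c) lets us postpone them. On any interval, a sequence of convolutions, truncations and additions of lines is summarized by one line, two slopes and a list of lines.

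To hand such a summary to two subintervals, we will need the minimum of a function minus a line. For a non-empty finite set $P\subset\mathbb R^2$ and a line $\ell$, define
\[
H_P(s)=\min_{(x,y)\in P}(y-sx),\qquad P+\ell=\{(x,y+\ell(x)):(x,y)\in P\}.
\]
The following variant of the structure in~\cite{OvL} is proved in Appendix~\ref{app:hull}.

\begin{proposition}\label{prop:hull}
Point sets can be represented by binary trees, called {\em hull trees}, that support the operations below. Each operation allocates $O(1)$ memory and leaves its inputs intact.
\begin{itemize}
\item[(i)] Create a tree of height $0$ for a single point, in $O(1)$ time.
\item[(ii)] From a tree for $P$, create one of the same height for $P+\ell$, in $O(1)$ time.
\item[(iii)] Given $s$ and a tree of height $d$ for $P$, find a point of $P$ attaining $H_P(s)$, in $O(d+1)$ time.
\item[(iv)] Given trees of height at most $d$ for $P\subset\{x\le m\}$ and $P'\subset\{x\ge m\}$, create a tree of height at most $d+1$ for $P\cup P'$, in $O(d+1)$ time.
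\end{itemize}
\end{proposition}

\subsection{The data structure}
Cut $[L,R]$ at the convex kinks of $h_0$ and at all breakpoints of $u_1,\dots,u_T$. This gives at most $Q$ closed intervals. Make them the leaves of a binary tree of height at most $\lceil\log Q\rceil$. We call its vertices {\em cells} and denote its root by $o$. A cell $v$ corresponds to the union $I_v=[l_v,r_v]$ of the intervals below it. An inner cell has a left child $v_0$ and a right child $v_1$, whose intervals meet at a point $m_v$.

Each cell stores a line $\ell_v$, a pair $(a_v,b_v)$ and an unsorted list $G_v$ of lines. These define a function on $I_v$:
\begin{equation}\label{eq:cell}
F_v=\ell_v+\min\{K_{a_v,b_v}B_v,\ \min G_v\}.
\end{equation}
For a leaf, $B_v$ is the restriction of $h_0$ to $I_v$, which is concave. For an inner cell, $B_v$ equals $F_{v_0}$ on $I_{v_0}$ and $F_{v_1}$ on $I_{v_1}$. We maintain $F_{v_0}(m_v)=F_{v_1}(m_v)$, so $B_v$ is a PL function. Initially $\ell_v=0$, $(a_v,b_v)=(-\infty,+\infty)$ and $G_v$ is empty, so that $F_o=h_0$.

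\paragraph{Hulls}
Put $H_v(s)=\min_{x\in I_v}[F_v(x)-sx]$. A cell also stores the values $F_v(l_v)$, $F_v(r_v)$ and a hull tree for a set $P_v$ such that
\begin{equation}\label{eq:inv}
P_v\subset\{(x,y):x\in I_v,\ y\ge F_v(x)\}\qquad\text{and}\qquad H_{P_v}=H_v.
\end{equation}
To {\em rebuild} $v$ means to set
\[
P_v:=\{(l_v,F_v(l_v))\}\ \cup\ \bigl((P_{v_0}\cup P_{v_1})+\ell_v\bigr)\ \cup\ \{(r_v,F_v(r_v))\},
\]
where the middle set is omitted for a leaf. The pending convolution and the list $G_v$ enter only through the two endpoint values.

Let us check that rebuilding establishes~\eqref{eq:inv} at $v$ if it holds at the children. The inclusion follows from $F_v\le\ell_v+B_v$, and it implies $H_{P_v}\ge H_v$. For the reverse inequality, let $x$ be the leftmost minimizer of $F_v(x)-sx$. If $x$ is an endpoint, then $(x,F_v(x))\in P_v$. Otherwise $x$ is a convex kink of $F_v$. By Lemma~\ref{lem:basic}(a) it is a convex kink of $B_v$, so $v$ is not a leaf, and $F_v(x)=\ell_v(x)+F_{v_k}(x)$ for a child $v_k$. Then~\eqref{eq:inv} for $v_k$ gives $H_{P_{v_k}+\ell_v}(s)\le F_v(x)-sx=H_v(s)$.

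By induction, a cell of height $d$ always has a hull tree of height at most $3d+1$. Rebuilding a cell or evaluating $H_v$ therefore takes $O(\log2Q)$ time. At the start we rebuild all cells from the bottom up.

\paragraph{Elementary operations}
The next three operations change $F_v$ without modifying the descendants of $v$. Each ends by rebuilding $v$.
\begin{itemize}
\item ${\tt Add}(v,\ell)$ replaces $F_v$ by $F_v+\ell$. It adds $\ell$ to $\ell_v$ and to the endpoint values.
\item ${\tt Insert}(v,G)$ replaces $F_v$ by $\min\{F_v,\min G\}$. It appends $g-\ell_v$ to $G_v$ for each $g\in G$ and updates the endpoint values.
\item ${\tt Conv}(v,a,b)$, for real $a,b$, replaces $F_v$ by $K_{a,b}F_v$. With $\sigma$ the slope of $\ell_v$, it sets $a_v:=\max(a_v,a-\sigma)$ and $b_v:=\min(b_v,b-\sigma)$, and appends to $G_v$ the lines
\[
F_v(l_v)+b(z-l_v)-\ell_v(z),\qquad F_v(r_v)+a(z-r_v)-\ell_v(z).
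\]
The new endpoint values are $H_v(a)+al_v$ and $H_v(b)+br_v$. In these formulas $F_v$ and $H_v$ refer to the old function. Correctness follows from~\eqref{eq:tilt} and Lemma~\ref{lem:basic}(c).
\end{itemize}
Each operation takes $O(\log2Q)$ time, plus $O(1)$ per inserted line.

\paragraph{Pushing}
For an inner cell $v$, the procedure ${\tt Push}(v)$ transfers the pending operations to the children.
\begin{enumerate}
\item If $(a,b)=(a_v,b_v)$ is finite, compute the lines $e_0(z)=H_{v_1}(a)+az$ and $e_1(z)=H_{v_0}(b)+bz$. Then for $k=0,1$ call ${\tt Conv}(v_k,a,b)$ and ${\tt Insert}(v_k,\{e_k\})$.
\item If $G_v$ is not empty, find $g^*\in G_v$ with the smallest value at $m_v$. Insert into $v_0$ the lines of $G_v$ whose slope is at least that of $g^*$. Insert into $v_1$ the remaining lines and a copy of $g^*$.
\item Call ${\tt Add}(v_k,\ell_v)$ for $k=0,1$. Reset $\ell_v$, $(a_v,b_v)$ and $G_v$ to their initial values.
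\end{enumerate}
For $z\in I_{v_0}$, splitting the minimum in the convolution at $m_v$ gives
\[
K_{a,b}B_v(z)=\min\{K_{a,b}F_{v_0}(z),\ e_0(z)\},
\]
and the symmetric formula holds on $I_{v_1}$. So after step 1 the children represent the restrictions of $K_{a,b}B_v$. In step 2, every line that a child does not receive lies above $g^*$ on the interval of that child. After step 3 the children thus represent the restrictions of $F_v$, and in particular they agree at $m_v$. The function $F_v$ has not changed, so~\eqref{eq:inv} still holds at $v$ and its ancestors.

\paragraph{Adding a unary term}
To add $u_t$ to $F_v$, we test by binary search whether $u_t$ is linear on $I_v$. If it is, which is always so at a leaf, we call ${\tt Add}$. Otherwise we call ${\tt Push}(v)$, add $u_t$ recursively to both children, update the endpoint values of $v$ and rebuild it.

\paragraph{Forward pass}
For $t=1,\dots,T$ we do the following.
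\begin{enumerate}
\item Add $u_t$ to $F_o$. Now $F_o=\widehat h_t$.
\item Compute $c_t=C_t+H_o(0)$ and call ${\tt Conv}(o,-w_t,w_t)$.
\item If $c_t$ is finite, insert the constant line $c_t$ into $o$. Now $F_o=h_t$.
\end{enumerate}
Finally we push all inner cells from the top down. After this, $h_T=F_v$ on $I_v$ for every leaf $v$.

\subsection{Proof of Lemma~\ref{lem:size}}
While $u_t$ is added, a cell is pushed only if its interior contains a breakpoint of $u_t$. At depth $d$ there are at most $\min\{2^d,|u_t|\}$ such cells. Summing over $d$ gives $O(|u_t|(1+\log(Q/|u_t|)))$ pushes. Together with the final sweep, there are $O(W)$ pushes and $O(W)$ elementary operations.

A push increases the total length of the lists $G_v$ by at most seven, since in its second step only $g^*$ is duplicated. Steps 2 and 3 of the forward pass add at most three lines. The lists therefore contain $O(W)$ lines in total.

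By~\eqref{eq:concave} and~\eqref{eq:cell}, on a leaf $v$ the function $h_T$ is a minimum of at most $|B_v|+2+|G_v|$ lines, where $|G_v|$ is the length of the list. It has at most that many pieces there. The sum of $|B_v|$ over the leaves is at most $|h_0|+Q$. Hence $|h_T|\le|h_0|+O(W)$. \qed

\subsection{Proof of Lemma~\ref{lem:alg}}
\paragraph{Cost of the forward pass}
Apart from handling lists, the initialization and the $O(W)$ operations take $O(\log2Q)$ time per cell or operation. Whenever a push handles a line, it spends $O(1)$ time on it and moves it one level down. Only $O(W)$ lines are ever created, so the lists cost $O(W\log2Q)$ in total. Since $h_0=0$, on each leaf $h_T$ is the lower envelope of at most $|G_v|+3$ known lines. We compute these envelopes by sorting slopes, in total time $O(W\log2W)=O(W\log2Q)$.

We log every change of $\ell_v$, of the endpoint values and of the pointer to the hull tree of $v$. The log and all hull trees occupy $O(W)$ space. Undoing the log restores these fields, for $t=T,\dots,1$ in turn, to the moment when $F_o=\widehat h_t$. This takes $O(W)$ time in total. The backward pass reads no other fields.

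\paragraph{Backward pass}
Suppose that we know $z=x_{t+1}$ and the number $\mu=h_t(z)$. For $t=T$ we obtain $\mu$ from the explicit form of $h_T$. Write $h=\widehat h_t$, $\varphi=\varphi_t$ and $w=w_t$.

Take the path of cells from $o$ to a leaf containing $z$. A {\em side cell} is a cell off this path whose parent is on it. For a side cell $v$, let $\lambda_v$ be the sum of the lines $\ell_p$ over the proper ancestors $p$ of $v$. By~\eqref{eq:cell}, $h\le\lambda_v+F_v$ on $I_v$. We collect the following {\em candidates} $(x,y)$:
\begin{itemize}
\item the points $(L,h(L))$ and $(R,h(R))$, and a point of $P_o$ attaining $H_o(0)$;
\item for each side cell $v$ to the left of the path, a point of $P_v+\lambda_v$ minimizing $y-wx$;
\item for each side cell $v$ to the right of the path, a point of $P_v+\lambda_v$ minimizing $y+wx$.
\end{itemize}
If some candidate satisfies $y+\varphi(z-x)\le\mu$, we set $x_t=x$. Otherwise we set $x_t=z$.

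Every candidate has $y\ge h(x)$, so a candidate that passes the test minimizes $h(x)+\varphi(z-x)$. It remains to show that some candidate passes whenever $z$ is not a minimizer, that is, whenever $h(z)>\mu$.

If $\mu=C_t+\min h$, then the point attaining $H_o(0)$ passes. Otherwise $\mu=K_{-w,w}h(z)$, and this value is attained at a point other than $z$. By symmetry assume that it is attained to the left of $z$, and let $x^*$ be the leftmost such point. Then $x^*<z$ is the leftmost minimizer of $h(x)-wx$ on $[L,z]$. If $x^*=L$, the first candidate passes.

Otherwise $x^*$ is a convex kink of $h$. Let $p$ be the deepest cell on the path whose interior contains $x^*$. Apply Lemma~\ref{lem:basic}(a) successively to the cells $q$ of the path from $o$ down to $p$. For each of them, $x^*$ is a convex kink of $B_q$ and $F_q(x^*)=\ell_q(x^*)+B_q(x^*)$. In particular $B_p$ is not concave, so $p$ is not a leaf. By the choice of $p$, the point $x^*$ lies in $I_v$ for the child $v$ of $p$ that is a side cell. This cell is to the left of the path because $x^*<z$. Adding up the equalities gives $h(x^*)=\lambda_v(x^*)+F_v(x^*)$. By~\eqref{eq:inv}, the candidate $(x,y)$ of $v$ has $x\le z$ and $y-wx\le h(x^*)-wx^*$. Therefore
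\[
y+\varphi(z-x)\le y+w(z-x)\le h(x^*)+w(z-x^*)=\mu,
\]
and this candidate passes.

The number needed for the next step is $h_{t-1}(x_t)=\mu-\varphi(z-x_t)-u_t(x_t)$. Each step makes $O(\log2Q)$ hull queries, so all steps together take $O(T\log^22Q)=O(W\log2Q)$ time. \qed

\section{Lower bounds}\label{sec:lower}
The $O(N\log^2N)$ bounds of Theorem~\ref{th:main} are within one logarithmic factor of the optimum, as the next statement shows. Its proof is in Appendix~\ref{app:lower}.
\begin{proposition}\label{prop:lower}
In the algebraic computation tree model, minimizing~\eqref{eq:main} requires $\Omega(n\log n)$ operations. This holds on a chain without truncation, with three breakpoints per unary term.
\end{proposition}

It is suggested in~\cite{KPR} to extend the problem to pairwise terms that are concave on each half-line. The simplest such extension gives the truncated part a positive slope. Already here there is an obstacle to an almost linear algorithm.
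\begin{proposition}\label{prop:triangle}
Suppose that chains with pairwise terms $\min\{w_{ij}|z|,\ w'_{ij}|z|+C_{ij}\}$ can be solved in $O(N^\gamma)$ time, where $\gamma\ge1$. Then for non-negative integer $m\times m$ matrices $A,A',A''$ the minimum triangle weight $\min_{p,g,j}(A_{pg}+A'_{gj}+A''_{pj})$ can be computed in $O(m^{2\gamma})$ time.
\end{proposition}
Extending Theorem~\ref{th:main} to these terms would thus solve the minimum weight triangle problem in $m^{2+o(1)}$ time. The proof is in Appendix~\ref{app:triangle}. Backurs and Tzamos~\cite{BT} earlier reduced the same problem to Viterbi decoding with general transition costs.

\section{Conclusion}
Truncated total variation with arbitrary piecewise-linear unary terms can be minimized exactly on a tree in almost linear time, and its messages have almost linear size. We have not determined whether these messages always have $N\log^{O(1)}N$ pieces. If they do, then our algorithm runs in $N\log^{O(1)}N$ time on all trees without any change. Our results concern worst-case complexity; the algorithm has not been tested experimentally.

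\appendix
\section{Proof of Proposition~\ref{prop:hull}}\label{app:hull}
Each vertex of a hull tree represents a continuous function of $s$. A leaf holds a point $(x,y)$ and represents $y-sx$. An inner vertex holds a key $\beta$ and a value $\eta$, and the functions of both its children equal $\eta$ at $\beta$. It represents the function of its left child for $s\le\beta$ and that of its right child for $s\ge\beta$. In a tree for $P$, the root represents $H_P$ and the leaves hold points of $P$. Operations (i) and (iii) are immediate.

Adding the line $\sigma x+\nu$ replaces each point $(x,y)$ by $(x,y+\sigma x+\nu)$ and each pair $(\beta,\eta)$ by $(\beta+\sigma,\eta+\nu)$. We record the line as a tag on a copy of the root, and we add up the tags during every descent. This gives (ii).

For (iv), note that $\phi(s)=H_P(s)+ms$ is non-decreasing and $\psi(s)=H_{P'}(s)+ms$ is non-increasing. We maintain a closed interval $J$ with ends $s^-<s^+$, initially the whole line. The invariant is that $\phi(s^-)\le\psi(s^-)$ if $s^-$ is finite, and $\phi(s^+)\ge\psi(s^+)$ if $s^+$ is finite. In each tree we keep a current vertex, initially the root, whose function agrees on $J$ with that of the root. Until both current vertices are leaves, we repeat the following step.

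If a current inner vertex has its key outside the interior of $J$, replace it by the child that agrees with it on $J$. Otherwise let $s$ and $s'$ be the keys of the current vertices in the trees for $P$ and $P'$; if one vertex is a leaf, use the other key for both. The values $\phi(s)$ and $\psi(s')$ are available in $O(1)$ time. If $\phi(s)\le\psi(s')$, then $\phi\le\psi$ at $\min(s,s')$ by monotonicity, and we set $s^-:=\min(s,s')$. Otherwise $\phi\ge\psi$ at $\max(s,s')$, and we set $s^+:=\max(s,s')$. In both cases the next step descends, so there are $O(d+1)$ steps.

At the end $\phi-\psi$ is a known affine function on $J$. If it has a zero $\beta\in J$, we create a root with key $\beta$, value $H_P(\beta)$, and the trees for $P$ and $P'$ as its left and right children. It represents $\min\{H_P,H_{P'}\}=H_{P\cup P'}$. If $\phi-\psi$ is negative on $J$, then $s^+=+\infty$, so $H_P\le H_{P'}$ everywhere and we return the tree for $P$. If it is positive on $J$, we return the tree for $P'$. \qed

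\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Given $a\in\mathbb R^n$, take a chain with $f_i(z)=\min\{|z-a_i|,1\}$, $w_{ij}=n$ and $C_{ij}=+\infty$. Each $f_i$ is $1$-Lipschitz, so replacing all variables by $x_1$ does not increase $f$. The function $\sum_if_i$ is concave between consecutive points $a_j$, and it does not decrease as we move outward from the extreme ones. Hence $\min f=\min_j\sum_if_i(a_j)$. This equals $n-1$ exactly when $|a_i-a_j|\ge1$ for all $i\ne j$. Given a minimizer, we can thus test that condition in $O(n)$ operations.

The set of vectors $a$ satisfying the condition has $n!$ connected components. By Ben-Or's theorem~\cite{BenOr}, deciding membership in a subset of $\mathbb R^n$ with $k$ components requires $\Omega(\log k)-O(n)$ operations. \qed

\section{Proof of Proposition~\ref{prop:triangle}}\label{app:triangle}
Let all entries be at most $U$, and let $\Delta\le3U$ be the minimum triangle weight. Put
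\[
\theta=3U+1,\qquad C=5\theta m^2,\qquad w=11\theta m^2,\qquad \Gamma(z)=\theta(4mz-z^2).
\]
For $p=1,\dots,m$ let $s_p=4mp$. Define $S=\{s_1,\dots,s_m\}$ and $Z=\bigcup_p[s_p+1,s_p+m]$.

Take a chain with $m^2$ edges, indexed in lexicographic order by the pairs $(g,j)\in\{1,\dots,m\}^2$. Edge $(g,j)$ has the term
\[
\min\{w|z|,\ \theta(4m-2j)|z|+C+A'_{gj}+\theta j^2\}.
\]
For an integer $z\ne0$ the second expression attains the minimum. It is at least $C$, and it equals $C+A'_{gj}+\Gamma(|z|)+\theta(|z|-j)^2$.

Write $y_g=x_{gm+1}$ for $g=0,\dots,m$, and let $\alpha_g(z)=\sum_pA_{pg}\max\{0,1-|z-s_p|\}$. Let $e$ interpolate the values $e(s_p+j)=A''_{pj}-\Gamma(j)$ linearly, and let it be constant beyond the extreme points. Then $0\le\alpha_g\le U$ and $e\ge-3\theta m^2$. The unary part of the objective is
\[
w\min\{1,\operatorname{dist}(y_0,S)\}+w\min\{1,\operatorname{dist}(y_m,Z)\}+e(y_m)+\sum_{g=1}^m[\alpha_g(y_{g-1})-\alpha_g(y_g)].
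\]
It has $N=O(m^2)$ pieces, and all its breakpoints are integers. The objective is piecewise-linear and bounded below, so it has a minimizer. By Proposition~\ref{prop:grid} we may restrict attention to integer vectors $x$.

If $y_0\notin S$, or $y_m\notin Z$, or $x$ has at least two jumps, then the cost is at least $2C-mU-3\theta m^2\ge C+\theta$. Otherwise $x$ has exactly one jump, on some edge $(g,j)$, from $s_p$ to $s_{p'}+j'$. If $p'\ne p$, the jump has length at least $3m$, and the cost is at least $C+6\theta m^2-3\theta m^2\ge C+\theta$. If $p'=p$, the cost is
\[
C+A_{pg}+A'_{gj}+A''_{pj'}+\theta(j'-j)^2.
\]
All choices of $p,g,j,j'$ occur, and $\theta>\Delta$. Therefore the minimum is $C+\Delta$. \qed

\end{document}
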